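# Why Policy Gradient Algorithms Work in Polynomial Time for Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient, run without regularization or preconditioning, can need exponential time in a general Markov decision process (MDP). Methods of this kind are nevertheless used to train language models on verifiable rewards, where transitions are deterministic, the reward is binary, and $\gamma=1$. We prove that in this setting they converge globally in polynomial time. The task may have loops, recursion, many correct answers, and a length cap that the policy cannot see. The analysis rests on two facts: (i) the gradient of the log-odds of success is bounded away from zero at every policy, and (ii) one direction witnesses this for all prompts at once. Both hold for tabular policies, and for any smooth model that can approximate one cost-to-go function of its current policy. We deduce that on-policy GRPO with a constant step size has logarithmic regret on a prompt, and that policy gradient with shared parameters can turn the initial pass@$N$ into pass@1. For finite MDPs without a cap, a zero–two law identifies exactly when such a gradient bound holds.

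## 1 Introduction

Global convergence rates for policy gradient methods usually rely on preconditioning, on regularization, or on an initial distribution that covers every state. Some help is needed in general. Even with exact gradients and a uniform initial distribution, plain softmax policy gradient can take exponential time (Li et al., 2023).

Reinforcement learning with verifiable rewards (RLVR) often works with little of this help. Lee and Ryu (2025) identified its undiscounted total-reward structure and analyzed projected and natural policy gradient there. Their bounds assume a full-support initial distribution, and their sample complexity depends on the episode lengths of future iterates. They left open the plain softmax method and function approximation with sampling, which are the two features closest to practice.

**Contribution.** We give polynomial guarantees in both directions for verifiable tasks. Let $p_0$ be the initial success probability.

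- The gradient of the log-odds of success has a uniform lower bound (Theorem 4.3). This holds even when the state space is infinite and the policy does not observe the state.
- In a finite deterministic MDP with no cap, softmax policy gradient reaches success probability $1-\epsilon$ in $O(|\mathcal S|^2|\mathcal A|(1/p_0+1/\epsilon))$ iterations. We characterize the stochastic MDPs to which this extends (Theorem 5.1).
- On-policy group relative policy optimization (GRPO) sees a failure in only $\mathrm{poly}\cdot(1/p_0+\log K)$ of its first $K$ groups, in expectation (Theorem 6.1). It also trains wide neural networks in polynomial time (Corollary 6.2).
- On any prompt distribution, a policy gradient method attains a pass@1 that nearly matches the initial pass@$N$ (Theorem 7.1). On acyclic tasks whose subgoals also appear as prompts, GRPO needs no lower bound on $p_0$ (Theorem 7.2).

None of these bounds involves a distribution mismatch coefficient or a smallest action probability.

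### 1.1 Related works

**Softmax policy gradient.** Agarwal et al. (2021) proved asymptotic convergence, and polynomial rates with a log barrier and a mismatch coefficient. Mei et al. (2020) obtained an $O(1/k)$ rate from a non-uniform Łojasiewicz inequality, whose constant contains the smallest probability of an optimal action. Robertson et al. (2025) proved asymptotic convergence of REINFORCE in finite-horizon MDPs. Our inequality is uniform over policies, which is what makes the rates polynomial.

**Verifiable rewards.** The closest work is Suk and Duan (2025). They call the difference between the mean scores of correct and incorrect responses the *gradient gap*. They derive convergence and step-size thresholds when the updates are sufficiently aligned with it. We prove a lower bound on this gap. Davis and Recht (2025) showed that group-based methods ascend a transform of the success probability, and we use that viewpoint.

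Mroueh (2025) and Brun and Sun (2026) analyze exact updates in policy space. Mousavi-Hosseini and Erdogdu (2026) and *Solvable Yet Lost* (2027) treat log-linear policies under margin conditions, with one correct response per prompt. Their representation assumptions and ours are incomparable.

**Techniques.** We use the telescoping argument behind the performance difference lemma (Kakade and Langford, 2002). Pan et al. (2022) exploit the fact that it holds pathwise under deterministic dynamics. Correlating a threshold event with its defining sum goes back to Chow (1961). The determinant expansion in Appendix B is a form of the Markov chain tree theorem (Leighton and Rivest, 1986).

## 2 Undiscounted MDPs with verifiable rewards

**Verifiable tasks.** A task has a countable set $\mathcal S$ of *goals*, a finite action set $\mathcal A$, and a rule $\rho$. Each $\rho(s,a)$ is either a finite, possibly empty, list of goals or the rejection symbol $\bot$. Fix a maximum length $L\ge1$. A *prompt* $x$ is a nonempty finite list of goals with a cap $L_x\in\{1,\dots,L\}$.

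An episode maintains a list of open goals, starting from $x$. At each step the policy sees the first goal $s$ and draws $a\sim\pi(\cdot\mid s)$. If $\rho(s,a)=\bot$, the episode is rejected. Otherwise $s$ is replaced by $\rho(s,a)$. The episode stops at rejection, when the list is empty, or after $L_x$ steps. Its reward $R$ is $1$ if the list is empty and $0$ otherwise. We write $T$ for its length.

When every list has at most one goal, this is a deterministic MDP with a binary terminal reward and arbitrary cycles. Taking the goals to be token prefixes gives RLVR with an arbitrary verifier. Longer lists describe recursive decomposition, as in tactic-based theorem proving. The model is then a single-exit recursive MDP (Etessami and Yannakakis, 2015), whose state space can be infinite even when $\mathcal S$ is finite.

**Policies.** We use softmax policies $\pi_\theta(a\mid s)\propto\exp z_\theta(s,a)$ with $\theta\in\mathbb R^d$. Unmarked norms are Euclidean or operator norms.

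**Assumption 2.1 (Smooth logits).** Each $z_\theta(s,a)$ is $C^2$ in $\theta$, with $\|\nabla z_\theta(s,a)\|\le1$ and $\|\nabla^2z_\theta(s,a)\|\le1$.

The tabular model $z_\theta(s,a)=\theta_{s,a}$ satisfies this assumption. Define the success probability and its log-odds by
$$J_x(\theta)=\Pr(R=1),\qquad \Phi_x(\theta)=\log\frac{J_x(\theta)}{1-J_x(\theta)}.$$
Call $x$ *solvable* if $J_x>0$, and *undecided* if $0<J_x<1$. Softmax policies have full support, so neither property depends on $\theta$. We use $\Phi_x$ only for undecided prompts.

## 3 Troubles with verifiable rewards

Two obstacles keep the existing theory from applying.

**Pathology 1.** *Without a cap, termination can differ between full-support policies, and the value need not be differentiable.*

Take one goal. With probability $p$ the policy replaces it by two copies, and otherwise closes it. The success probability is the extinction probability $\min\{1,(1-p)/p\}$, which has a kink at $p=1/2$. Thus the invariance of transient states on which Lee and Ryu build does not extend to recursive tasks.

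**Pathology 2.** *When the reward depends on a clock that the policy cannot see, there can be spurious local maxima, even with deterministic transitions and binary rewards.*

Take one goal, kept with probability $p$ and otherwise closed. Suppose a verifier accepts the lengths $1$ and $10,\dots,20$. Then $J(p)=1-p+p^9-p^{20}$ and $J(0)=1$. Since $J(0.9)>J(0.8)>J(1)$, there is a local maximum in $(0.8,1)$, and its value is below $1/2$.

A length cap removes the first pathology but introduces a hidden clock. We show next that a cap never creates a trap.

## 4 Log-odds theory of policy gradients

### 4.1 Smoothness of the log-odds

Let $\psi=\sum_{t<T}\nabla\log\pi_\theta(a_t\mid s_t)$ be the score of an episode. Write $\mathbb E_+$ and $\mathbb E_-$ for expectations conditioned on $R=1$ and $R=0$.

**Lemma 4.1.** *Under Assumption 2.1, $\|\psi\|\le2L$ and $\|\nabla\psi\|\le3L$. For an undecided prompt,*
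$$\nabla\Phi_x=\mathbb E_+\psi-\mathbb E_-\psi,\qquad\|\nabla\Phi_x\|\le4L,\qquad\|\nabla^2\Phi_x\|\le10L^2.$$

So the gradient gap of Suk and Duan is exactly $\nabla\Phi_x$.

### 4.2 Capped cost-to-go

Extend any function $f$ on goals to lists by summation. The *capped cost-to-go* of $\pi_\theta$ is the least nonnegative solution of
$$q_\theta(s,a)=\begin{cases}L+1,&\rho(s,a)=\bot,\\ \min\{L+1,\ 1+f_\theta(\rho(s,a))\},&\text{otherwise,}\end{cases}\qquad f_\theta(s)=\sum_a\pi_\theta(a\mid s)\,q_\theta(s,a).$$
It exists by monotone iteration from zero. It is bounded even if the policy never terminates. It depends on neither the prompt, the clock, nor the other open goals.

**Assumption 4.2 (Representable cost-to-go).** There is $W\ge1$ such that, for every $\theta$, some $w$ with $\|w\|\le W$ satisfies
$$|\langle\nabla z_\theta(s,a),w\rangle+q_\theta(s,a)|\le\frac1{8L}\qquad\text{for all }s,a.$$

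For finite $\mathcal S$, the tabular model always satisfies this, with $w=-q_\theta$ and
$$W=(L+1)\sqrt{|\mathcal S||\mathcal A|}.$$
For other models, $W$ replaces the number of goals in our bounds.

### 4.3 Gradient gap theorem

**Theorem 4.3 (Uniform gradient gap).** *Under Assumptions 2.1 and 4.2, fix $\theta$ and the corresponding $w$. Then every undecided prompt $x$ satisfies*
$$\langle\nabla\Phi_x(\theta),w\rangle\ge\frac12.$$
*In particular, $\|\nabla\Phi_x\|\ge1/(2W)$ and $\|\nabla J_x\|\ge J_x(1-J_x)/(2W)$.*

The gradient of $J_x$ can therefore be small only when the policy almost always succeeds or almost always fails. The approximation error allowed in Assumption 4.2 costs a constant factor in the rate and leaves no error floor.

## 5 Convergence of softmax policy gradient

We first consider exact gradients in the uncapped setting of Lee and Ryu. In this section only, $\mathcal S$ is the state space of a finite MDP whose transitions may be random. The value $V^\pi$ is the probability of reaching an absorbing target from a fixed state $s_0$.

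Let $\mathcal T$ be the set of non-target states from which the target is reachable. A deterministic policy $\sigma$ on $\mathcal T$ is *proper* if it leaves $\mathcal T$ almost surely from every state. Call the MDP *all-or-nothing* if $V^\sigma\in\{0,1\}$ for every proper $\sigma$. Every deterministic MDP has this property.

Use the tabular model. Assume $0<V^{\pi_\theta}<1$, a condition that does not depend on $\theta$, and let $\Phi$ be the log-odds of $V^{\pi_\theta}$. The algorithm is
$$\theta_{k+1}=\theta_k+\eta\nabla V^{\pi_{\theta_k}}.$$
Write $V_k=V^{\pi_{\theta_k}}$ and $p_0=V_0$.

**Theorem 5.1 (Zero–two law).**

*(i) If the MDP is all-or-nothing, then $\|\nabla\Phi(\theta)\|_1\ge2$ for all $\theta$. For every $\theta_0$ and $0<\eta\le1/|\mathcal S|$,*
$$V_k\ge1-\epsilon\qquad\text{whenever}\qquad k\ge\frac{3|\mathcal S||\mathcal A|}{\eta}\Big(\frac1{p_0}+\frac1\epsilon\Big).$$

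*(ii) Otherwise, $\inf_\theta\|\nabla\Phi(\theta)\|_1=0$. There is then $v\in(0,1)$ such that, for all $\eta,\xi>0$ and all $K$, some $\theta_0$ gives $|V_k-v|\le\xi$ for every $k\le K$.*

The bound in (i) does not depend on episode lengths. Among MDPs with optimal value $1$, the theorem is a dichotomy. Either the convergence time is polynomial in $|\mathcal S|$, $|\mathcal A|$, $1/p_0$ and $1/\epsilon$, or it has no bound in terms of these quantities.

## 6 Convergence of group relative policy gradient

We return to verifiable tasks and fix an undecided prompt. In round $k$, draw $G\ge2$ independent episodes from $\pi_{\theta_k}$. Let $R_i$ and $\psi_i$ be their rewards and scores, and let $\bar R$ be the mean reward. A group is *mixed* if $0<\bar R<1$. After a mixed group, set
$$\theta_{k+1}=\theta_k+\frac\eta G\sum_{i=1}^G\frac{R_i-\bar R}{\sqrt{\bar R(1-\bar R)}}\,\psi_i.$$
Otherwise leave $\theta_k$ unchanged. This is on-policy GRPO (Shao et al., 2024) without the KL penalty or per-response length normalization. The results also hold without the denominator, and with a leave-one-out baseline (Kool et al., 2019).

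### 6.1 Logarithmic regret with constant step size

Write $J_k=J_x(\theta_k)$ and $p_0=J_0$.

**Theorem 6.1.** *Under Assumptions 2.1 and 4.2, let*
$$0<\eta\le\frac1{1500W^2L^4},\qquad\kappa=\frac{\eta}{16GW^2}.$$
*For every $K\ge1$, the expected number of the first $K$ groups that contain a failure is at most*
$$B_K=\frac1\kappa\Big(\frac1{p_0}+\log\frac{KG}{p_0}\Big)+2.$$
*Moreover, $\mathbb E[1-J_K]\le B_K/K$, and $J_k\to1$ almost surely.*

For the tabular model at the largest step size, $1/\kappa=O(G|\mathcal S|^2|\mathcal A|^2L^8)$. The step size does not depend on $K$, $p_0$, or the target accuracy. Both terms of $B_K$ are needed. No update occurs before the first success, and Appendix C shows that the number of groups with a failure grows at least logarithmically in expectation.

The theorem also applies to the uncapped objective. Choose the cap to be at least twice the mean length of the initial policy's successful episodes. By Markov's inequality, this at most halves $p_0$. The number of sampled transitions is then controlled by the initial episode length alone.

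### 6.2 Wide neural networks

The standard linearization argument (Du et al., 2019) verifies Assumption 4.2 along the trajectory. Let $\mathcal S$ be finite, and consider
$$z_\theta(s,a)=\bar z(s,a)+\frac1{\sqrt n}\sum_{j=1}^nb_j\,\phi(\langle\theta^{(j)},e(s,a)\rangle).$$
Here $\bar z$ is fixed, $b_j=\pm1$, $\|e(s,a)\|\le1$, and $\phi$ is $C^2$ with $|\phi'|,|\phi''|\le1$.

**Corollary 6.2.** *Suppose the Gram matrix of the vectors $\nabla z_{\theta_0}(s,a)$ has least eigenvalue at least $4\lambda^2$, with $\lambda>0$. Set $W=(L+1)\sqrt{|\mathcal S||\mathcal A|}/\lambda$, and take $\eta,\kappa$ as in Theorem 6.1. For $\epsilon,\delta\in(0,1)$, let*
$$t=\Big\lceil\frac1\kappa\log\frac2{p_0\epsilon\delta}\Big\rceil,\qquad n\ge|\mathcal S||\mathcal A|\Big(\frac{2L\eta t}{\lambda}\Big)^2.$$
*With probability at least $1-\delta$, GRPO reaches $J_k\ge1-\epsilon$ within $\frac2\delta\big(\frac1{\kappa p_0}+\frac{2t}\epsilon\big)$ rounds.*

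## 7 Stochastic policy gradient with many prompts

A single prompt could be solved by memorizing one success. With many prompts, shared parameters allow both interference and transfer.

### 7.1 From pass@$N$ to pass@1

Let $\mu$ be any distribution on prompts, and define
$$\operatorname{pass}_N(\theta)=\mathbb E_{x\sim\mu}\big[1-(1-J_x(\theta))^N\big].$$
Yue et al. (2025) report that RLVR mainly makes reliable the answers that the initial model can already find by repeated sampling. We prove that this much is attainable.

In each round, draw a fresh $x\sim\mu$ and $N$ independent episodes, and set
$$\theta_{k+1}=\theta_k+\eta\Big(\big(\max_iR_i\big)\sum_{i=1}^N\psi_i+\epsilon R_1\psi_1\Big).$$
This is REINFORCE for $\operatorname{pass}_N+\epsilon\operatorname{pass}_1$. See Walder and Karkhanis (2025) for optimization of pass@$N$.

**Theorem 7.1.** *Under Assumptions 2.1 and 4.2, let $\epsilon\in(0,1)$ and*
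$$K\ge\frac{2^{14}L^2N^6W^4}{\epsilon^9},\qquad\eta=\frac1{LN}\sqrt{\frac\epsilon{112K}}.$$
*If $\hat k$ is drawn uniformly from $\{0,\dots,K-1\}$, then*
$$\mathbb E\,\operatorname{pass}_1(\theta_{\hat k})\ge\operatorname{pass}_N(\theta_0)-3\epsilon.$$

The guarantee concerns fresh prompts and does not depend on how many prompts there are. It also covers graded length rewards. Suppose a correct response of length $j$ earns $h(j)$, where $h$ is nonincreasing, $h(1)=1$ and $h(L+1)=0$. Draw the cap with $\Pr(L_x\ge j)=h(j)$. Then $\operatorname{pass}_1$ is the mean reward and $\operatorname{pass}_N$ is the mean best-of-$N$ reward.

### 7.2 Beyond the initial policy

Easy prompts can also teach the policy to solve prompts on which it would initially almost never succeed. This is the idea behind reverse curricula (Florensa et al., 2017). Here no curriculum has to be designed.

Call a finite task *acyclic* if its goals can be ordered so that all goals in $\rho(s,a)$ precede $s$. Let $L$ bound the length of every uncapped episode started from one goal. Run tabular GRPO from $\theta_0=0$. In each round, use a uniformly random goal, with cap $L$, as the prompt.

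**Theorem 7.2.** *For an acyclic task and $\epsilon,\delta\in(0,1)$, let $W=(L+1)\sqrt{|\mathcal S||\mathcal A|}$ and*
$$\ell=L\log|\mathcal A|+\log\frac{16KG|\mathcal S||\mathcal A|}{\delta},\qquad\eta=\frac{2^{-18}}{|\mathcal S||\mathcal A|^2GW^2L^4\ell^2}.$$
*If $K\ge2^{31}|\mathcal S|^3|\mathcal A|^3G^2W^4L^5\ell^3/\epsilon$, then with probability at least $1-\delta$, every solvable goal $s$ has $J_s(\theta_K)\ge1-\epsilon$.*

Thus $K=\widetilde O(\mathrm{poly}(|\mathcal S|,|\mathcal A|,L,G)/\epsilon)$ rounds suffice, although initial success probabilities can be as small as $|\mathcal A|^{-L}$.

## 8 Conclusion

Under deterministic transitions, a binary reward and no discounting, the log-odds of success has no flat region. Loops, recursion and a hidden length cap do not change this. As a result, ordinary stochastic gradient methods have polynomial global guarantees.

The results have three limits. First, the tabular bounds are polynomial in the number of goals, which is exponential on a raw token tree. There they are useful only when Assumption 4.2 holds with moderate $W$, and we have not shown this for transformers. Second, we do not analyze off-policy updates, KL penalties or length normalization. Third, the exponents have not been optimized.

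## A Omitted proofs in Section 4

### A.1 Proof of Lemma 4.1

With moments taken over the action at a fixed goal,
$$\nabla\log\pi=\nabla z-\mathbb E\nabla z,\qquad\nabla^2\log\pi=\nabla^2z-\mathbb E\nabla^2z-\operatorname{Cov}(\nabla z).$$
These have norms at most $2$ and $3$. Summing over at most $L$ steps bounds $\psi$ and $\nabla\psi$.

A prompt has finitely many possible episodes. Differentiating the sum of the probabilities of the successful ones gives
$$\nabla\log J_x=\mathbb E_+\psi,\qquad\nabla^2\log J_x=\mathbb E_+\nabla\psi+\operatorname{Cov}_+(\psi).$$
The same formulas hold for $\log(1-J_x)$ with $\mathbb E_-$. Both covariances lie between $0$ and $4L^2I$. Subtracting proves the claims, since $6L+4L^2\le10L^2$. ∎

### A.2 Proof of Theorem 4.3

Write $q,f,J$ for $q_\theta,f_\theta,J_x$. For an uncapped episode started from a list $y$, let $C$ be its length if it succeeds and $\infty$ otherwise. We first show that
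$$\mathbb E_y\min\{C,m\}\le f(y)\qquad\text{for }0\le m\le L+1.\tag{1}$$

Use induction on $m$. The claim is trivial if $m=0$ or $y$ is empty. Otherwise write $y=(s,y')$ and condition on the first action $a$.

- If $a$ is rejected, the conditional expectation is $m\le q(s,a)$.
- If not, it is at most $L+1$. By induction it is also at most $1+f(\rho(s,a))+f(y')$.

In both cases it is at most $q(s,a)+f(y')$. Averaging over $a$ proves (1).

Apply (1) with $m=L_x+1$. Since $\mathbb E_+T\le L_x$,
$$f(x)\ge J\,\mathbb E_+T+(1-J)(L_x+1)\ge\mathbb E_+T+1-J.\tag{2}$$

Now define
$$Z=\sum_{t<T}\big(q(s_t,a_t)-f(s_t)\big).$$
Each summand has conditional mean zero and $T\le L$, so $\mathbb EZ=0$. Let $x_t$ be the list of open goals before step $t$. On a successful episode, no action is rejected and $x_T$ is empty. Hence
$$Z\le\sum_{t<T}\big(1+f(x_{t+1})-f(x_t)\big)=T-f(x).$$
By (2), $\mathbb E_+Z\le-(1-J)$. Since $J\,\mathbb E_+Z+(1-J)\,\mathbb E_-Z=0$,
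$$\mathbb E_-Z-\mathbb E_+Z=-\frac{\mathbb E_+Z}{1-J}\ge1.$$

Assumption 4.2 gives $|\langle\psi,w\rangle+Z|\le2L/(8L)=1/4$ on every episode. By Lemma 4.1,
$$\langle\nabla\Phi_x,w\rangle\ge\mathbb E_-Z-\mathbb E_+Z-\tfrac12\ge\tfrac12.$$
The remaining claims follow from $\|w\|\le W$ and $\nabla J=J(1-J)\nabla\Phi_x$. ∎

## B Omitted proofs in Section 5

Let $T^\pi$ be the transition matrix restricted to $\mathcal T$, and let $r(s,a)$ be the probability of entering the target in one step. For a full-support or proper policy, $T^\pi$ has spectral radius below one. Define
$$\delta^\pi(s,a)=(I-T^\pi)^{-1}(s_0,s)\,\pi(a\mid s),\qquad D^\pi=\det(I-T^\pi)>0.$$
Then $V^\pi=\langle\delta^\pi,r\rangle$. For a deterministic $\sigma$, put $\pi(\sigma)=\prod_{s\in\mathcal T}\pi(\sigma(s)\mid s)$.

**Lemma B.1.** *For full-support $\pi$, the weights $\omega_\sigma=\pi(\sigma)D^\sigma/D^\pi$ form a probability distribution on proper policies, and*
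$$V^\pi=\sum_\sigma\omega_\sigma V^\sigma,\qquad\delta^\pi\ge\sum_\sigma\omega_\sigma\delta^\sigma.$$

*Proof.* Row $s$ of $I-T^\pi$ is the $\pi(\cdot\mid s)$-average of the rows for individual actions. Multilinearity gives $D^\pi=\sum_\sigma\pi(\sigma)D^\sigma$, where $D^\sigma=0$ for improper $\sigma$.

For any policy, set $y^\pi(s,a)=\operatorname{adj}(I-T^\pi)(s_0,s)\,\pi(a\mid s)$. This cofactor omits row $s$ and is multilinear in the other rows. Therefore $y^\pi=\sum_\sigma\pi(\sigma)y^\sigma$, with the sum over all deterministic policies.

For full-support and proper policies, $y^\pi=D^\pi\delta^\pi$. Let full-support policies tend to an improper $\sigma$. Continuity gives $y^\sigma\ge0$ and $\langle y^\sigma,r\rangle=\lim D^\pi V^\pi=0$. Both claims follow. ∎

### B.1 Proof of Theorem 5.1

Let $\mathbf 1_\sigma$ be the indicator vector of the pairs $(s,\sigma(s))$. Lemma B.1 gives
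$$\Phi(\theta)=\log\sum_\sigma D^\sigma V^\sigma e^{\langle\theta,\mathbf 1_\sigma\rangle}-\log\sum_\sigma D^\sigma(1-V^\sigma)e^{\langle\theta,\mathbf 1_\sigma\rangle}.\tag{3}$$
The Hessian of each term is a covariance of $\mathbf 1_\sigma$, and $\|\mathbf 1_\sigma\|^2\le|\mathcal S|$. Hence $\|\nabla^2\Phi\|\le|\mathcal S|$.

**(i)** Write $\pi=\pi_\theta$ and $V=V^\pi$. Let $\mathbf v=(I-T^\pi)^{-1}r^\pi$, and define the advantage
$$\mathrm{Adv}(s,a)=r(s,a)+\sum_{s'\in\mathcal T}P(s'\mid s,a)\mathbf v(s')-\mathbf v(s).$$
Differentiating $\mathbf v(s_0)$ gives $\partial V/\partial\theta_{s,a}=\delta^\pi(s,a)\mathrm{Adv}(s,a)$. This is the softmax form of Lee and Ryu's transient policy gradient.

For proper $\sigma$, the vector $\mathrm{Adv}(\cdot,\sigma(\cdot))$ equals $r^\sigma-(I-T^\sigma)\mathbf v$. Thus $\langle\delta^\sigma,\mathrm{Adv}\rangle=V^\sigma-V$. By Lemma B.1 and the all-or-nothing property,
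$$\|\nabla V\|_1=\langle\delta^\pi,|\mathrm{Adv}|\rangle\ge\sum_\sigma\omega_\sigma|V^\sigma-V|=2V(1-V).$$
So $\|\nabla\Phi\|_1\ge2$ and $\|\nabla\Phi\|^2\ge4/(|\mathcal S||\mathcal A|)$.

An iteration moves by $\alpha\nabla\Phi$, where $\alpha=\eta V_k(1-V_k)\le1/|\mathcal S|$. Write $\Phi_k=\Phi(\theta_k)$. Smoothness gives
$$\Phi_{k+1}\ge\Phi_k+\tfrac\alpha2\|\nabla\Phi\|^2\ge\Phi_k+\beta V_k(1-V_k),\qquad\beta=\frac{2\eta}{|\mathcal S||\mathcal A|}\le2.$$

Let $H(y)=e^y-e^{-y}+2y$. Then $H'(\Phi_k)=1/(V_k(1-V_k))$, and $H'(y+y')\ge H'(y)/2$ for $0\le y'\le1/2$. Hence $H(\Phi_{k+1})\ge H(\Phi_k)+\beta/2$. Since $-3e^{-y}\le H(y)\le3e^y$,
$$3e^{\Phi_k}\ge k\beta/2-3/p_0.$$
For the stated $k$, this gives $1-V_k\le e^{-\Phi_k}\le\epsilon$.

**(ii)** Choose a proper $\sigma$ with $v=V^\sigma\in(0,1)$, and let $\theta_0=t\mathbf 1_\sigma$. As $t\to\infty$, both sums in (3) are dominated by $\sigma$. The gradients of their logarithms both tend to $\mathbf 1_\sigma$, so $\nabla\Phi(\theta_0)\to0$.

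By (3), $\nabla\Phi$ is uniformly bounded. The first $K$ iterates therefore stay within a distance of $\theta_0$ that does not depend on $t$. At each of them $\omega_\sigma\to1$, so $V_k\to v$. ∎

## C Omitted proofs in Section 6

Let $\bar\psi_+$ and $\bar\psi_-$ be the mean scores of the successes and failures in a mixed group. Its update is
$$\alpha(\bar\psi_+-\bar\psi_-),\qquad\alpha=\eta\sqrt{\bar R(1-\bar R)}.$$
For the two variants, $\alpha$ equals $\eta\bar R(1-\bar R)$ and $\eta\frac G{G-1}\bar R(1-\bar R)$. In all cases,
$$\frac\eta{2G}\le\alpha\le\frac\eta2.$$

Given the rewards, the vector $\bar\psi_+-\bar\psi_-$ has mean $\nabla\Phi_x$ and norm at most $4L$. For any undecided prompt $y$, let $X_y$ be the change in $\Phi_y$ caused by this update on $x$. Lemma 4.1 and Taylor's theorem give
$$|X_y|\le16L^2\alpha,\qquad\mathbb E[X_y\mid\text{past},x,\text{rewards}]\ge\alpha\langle\nabla\Phi_y,\nabla\Phi_x\rangle-80L^4\alpha^2.\tag{4}$$

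### C.1 Proof of Theorem 6.1

Take $y=x$ and write $X=X_x$. Since $|X|\le1$, we have $e^{-X}\le1-X+X^2$. By (4) and Theorem 4.3, conditionally on the rewards of a mixed group,
$$\mathbb Ee^{-X}\le1-\frac\alpha{4W^2}+336L^4\alpha^2\le1-\frac\alpha{8W^2}\le1-\kappa.\tag{5}$$

Let $u_k=(1-J_k)/J_k$, and let $\nu_k$ count the mixed groups before round $k$. By (5), both $u_k$ and $u_k(1-\kappa)^{-\nu_k}$ are nonnegative supermartingales. For $\tau_j=\min\{k:\nu_k=j\}$, optional stopping gives
$$\mathbb E[u_{\tau_j};\ \tau_j<\infty]\le(1-\kappa)^j/p_0.\tag{6}$$

Let $F_k$ be the event that group $k$ contains a failure, and $M_k$ the event that it is mixed. Write $\Pr_k$ for probability given the past. We have $\Pr_k(F_k)\ge1-J_k$. All episodes fail with probability $(1-J_k)^G\le(1-J_k)\Pr_k(F_k)$, so $\Pr_k(M_k)\ge J_k\Pr_k(F_k)$. Together with a union bound, this gives
$$\Pr\nolimits_k(F_k)\le(1+u_k)\Pr\nolimits_k(M_k),\qquad\Pr\nolimits_k(F_k)\le Gu_k.$$

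Set $t=\lceil\kappa^{-1}\log(KG/p_0)\rceil$. For each $j$, at most one mixed round has $\nu_k=j$, and in that round $u_k=u_{\tau_j}$. The first inequality and (6) yield
$$\sum_k\Pr(F_k,\ \nu_k<t)\le\sum_{j<t}\Big(1+\frac{(1-\kappa)^j}{p_0}\Big)\le t+\frac1{\kappa p_0}.$$
The second inequality and the supermartingale property yield
$$\sum_{k<K}\Pr(F_k,\ \nu_k\ge t)\le KG(1-\kappa)^t/p_0\le1.$$
Adding these proves the bound $B_K$.

The map $u\mapsto u/(1+u)$ is increasing and concave, so $1-J_k$ is a supermartingale. Hence
$$K\,\mathbb E[1-J_K]\le\sum_{k<K}\Pr(F_k)\le B_K.$$
A nonnegative supermartingale whose means tend to zero converges to zero almost surely. ∎

For the lower bound mentioned in Section 6.1, note that $|X|\le1$ implies $1-J_K\ge(1-p_0)e^{-\nu_K}$. Jensen's inequality then gives $\mathbb E\nu_K\ge\log((1-p_0)K/B_K)$. Every mixed group contains a failure.

### C.2 Proof of Corollary 6.2

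The network satisfies $\|\nabla z\|\le1$ and $\|\nabla^2z\|\le n^{-1/2}$ everywhere. Each update has norm at most $2L\eta$. During the first $t$ updates, the Jacobian of the logits therefore changes by at most
$$2L\eta t\sqrt{|\mathcal S||\mathcal A|/n}\le\lambda.$$
It keeps full row rank, with least singular value at least $\lambda$. So the equations $\langle\nabla z_\theta(s,a),w\rangle=-q_\theta(s,a)$ have a solution with $\|w\|\le W$. Inequality (5) uses Assumption 4.2 only at the current iterate, and hence holds for these updates.

Stop when $u_k\le\epsilon$ or $\nu_k=t$. A group is mixed with probability at least $2J_k(1-J_k)$. Before stopping, the mean wait for the next update is thus at most $\frac12(u_k+2+1/\epsilon)$. By (6), the mean stopping time is at most $1/(\kappa p_0)+2t/\epsilon$.

By Markov's inequality, the stated number of rounds is exceeded with probability at most $\delta/2$. By (6), the probability of stopping with $u_k>\epsilon$ is at most $(1-\kappa)^t/(p_0\epsilon)\le\delta/2$. ∎

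## D Omitted proofs in Section 7

### D.1 Proof of Theorem 7.1

Define
$$U(\theta)=\mathbb E_x\big[(1-J_x)^N+\epsilon(1-J_x)\big].$$
Prompts that are not undecided contribute nothing to $\nabla U$. For the others, Theorem 4.3 supplies the same direction $w$. Therefore
$$\langle-\nabla U,w\rangle\ge\frac\epsilon2\,\mathbb E_x[J_x(1-J_x)].$$
Since $1-J\le(1-J)^N+NJ(1-J)$ on $[0,1]$,
$$1-\operatorname{pass}_1(\theta)\le U(\theta)+\frac{2NW}\epsilon\|\nabla U(\theta)\|.\tag{7}$$

The total score $\Psi=\sum_i\psi_i$ is a sum of at most $LN$ martingale differences of norm at most $2$. Thus $\mathbb E\|\Psi\|^2\le4LN$. The update direction has mean $-\nabla U$ and second moment at most $16LN$.

The probability of an event $E$ determined by $N$ episodes has Hessian $\mathbb E[\mathbf 1_E(\Psi\Psi^\top+\nabla\Psi)]$, whose norm is at most $7LN$. Hence $\|\nabla^2U\|\le14LN$, and
$$\mathbb EU(\theta_{k+1})\le\mathbb EU(\theta_k)-\eta\,\mathbb E\|\nabla U(\theta_k)\|^2+112L^2N^2\eta^2.$$
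The last term equals $\epsilon/K$. Summing, and using $0\le U\le2$, gives
$$\mathbb EU(\theta_{\hat k})\le1-\operatorname{pass}_N(\theta_0)+2\epsilon,\qquad\mathbb E\|\nabla U(\theta_{\hat k})\|^2\le\frac3{\eta K}.$$
The choice of $K$ ensures $\eta K\ge12N^2W^2/\epsilon^4$. So $\mathbb E\|\nabla U(\theta_{\hat k})\|\le\epsilon^2/(2NW)$. Substituting into (7) finishes the proof. ∎

### D.2 Proof of Theorem 7.2

Write $S=|\mathcal S|$, $A=|\mathcal A|$ and $\kappa=\eta/(16GW^2)$. The cap never binds, so
$$J_s=\sum_a\pi(a\mid s)Q(s,a),\qquad Q(s,a)=\prod_{s'\in\rho(s,a)}J_{s'},$$
with $Q(s,a)=0$ for rejected actions. By acyclicity and the chain rule,
$$\frac{\partial J_x}{\partial\theta_{s,a}}=d_x(s)\,\pi(a\mid s)\big(Q(s,a)-J_s\big)\qquad\text{for some }d_x(s)\ge0.$$
Call $(s,a)$ *fatal* if $Q(s,a)=0$, which does not depend on $\theta$. For undecided goals $x$ and $y$, the formula gives $\langle\nabla\Phi_y,\nabla\Phi_x\rangle\ge0$. It also gives $\partial\Phi_x/\partial\theta_{s,a}\le0$ for every fatal pair.

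**Step 1: no goal is forgotten.** Let $t=\lfloor S\ell/\kappa\rfloor+1\le2S\ell/\kappa$, and consider the first $t$ mixed updates. By (4) and Theorem 4.3, an update on $x$ changes $\Phi_y$ with conditional mean at least
$$2\kappa\,\mathbf 1\{x=y\}-20L^4\eta^2.$$
It changes each fatal logit with conditional mean at most zero.

There are at most $2SA$ such quantities. Their centered increments are martingale differences bounded by $16L^2\eta$, extended by zero if fewer than $t$ updates occur. The choice of $\eta$ gives
$$L^4\eta^2t\le\frac{2^{-13}}{A^2\ell}.$$
By the maximal Azuma–Hoeffding inequality, all these martingales stay within $1/(4A)$ of zero, except with probability $4SAe^{-\ell}\le\delta/4$. Also $20L^4\eta^2t\le1/2$.

On this event, every fatal logit stays at most $1/A$. Over any interval containing $j$ updates on $y$,
$$\Phi_y(\text{end})\ge\Phi_y(\text{start})+2\kappa j-1.\tag{8}$$

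**Step 2: there are fewer than $t$ updates.** Let $\ell'=\log(4KG/\delta)$. A prompt with log-odds at least $\ell'$ produces a mixed group with probability at most $Ge^{-\ell'}$. Except with probability $\delta/4$, this never happens in $K$ rounds.

Initially $\Phi_y\ge-L\log A$. If the $j$th update on $y$ is among the first $t$ updates, then (8) gives
$$2\kappa(j-1)\le L\log A+\ell'+1\le\ell.$$
Hence $j\le\ell/\kappa$. Summing over goals shows that fewer than $t$ updates occur. Step 1 therefore covers all $K$ rounds.

**Step 3: updates continue until every solvable goal is learned.** Put $\epsilon'=\epsilon/(3L)$. Call a round *open* if all fatal logits are at most $1/A$ and some solvable goal has $J_s<1-\epsilon'$. In an open round, take the first such $s$ in the acyclic order.

Each nonfatal action at $s$ has fewer than $L$ subgoals. All of them are solvable and precede $s$, so $Q(s,a)\ge1-L\epsilon'\ge1/2$.

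The logits at $s$ sum to zero, because every tabular score does. Some nonfatal logit is therefore at least $-1$. The nonfatal actions have total probability at least
$$\frac{e^{-1}}{e^{-1}+Ae}\ge\frac1{9A},$$
so $J_s\ge1/(18A)$. An open round is thus mixed with probability at least
$$\frac{2J_s(1-J_s)}S\ge\beta:=\frac{\epsilon'}{9SA}.$$

The assumed bound on $K$ gives $K\beta\ge8t\ge8\ell$. By comparison with a binomial variable and Chernoff's inequality, the probability that all $K$ rounds are open and fewer than $t$ are mixed is at most $e^{-K\beta/8}\le\delta/4$.

Outside the three exceptional events, some round is not open. At that round every solvable goal has $1-J_s\le\epsilon'$. By (8), the log-odds of an undecided goal later falls by at most $1$. Hence $1-J_s(\theta_K)\le e\epsilon'\le\epsilon$ for every solvable goal. ∎
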